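# Ghosts with Bounded Weights: A Paley–Wiener Theorem and Local Non-Identifiability for tanh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

An infinitely wide network has *ghosts*, nonzero parameter distributions that represent the zero function. Their known general construction uses an unbounded parameter space. This study asks whether ghosts survive when the weights are confined. We prove that for tanh, sigmoid, softplus and SiLU, every nonempty open set of parameters carries an infinite-dimensional space of smooth ghosts, in every input dimension. Networks whose weights lie in arbitrarily narrow and arbitrarily distant ranges can even compute exactly the same nonconstant function. Thus the classical identifiability of finite tanh networks fails everywhere at infinite width. The proof also yields a Paley–Wiener theorem, which characterizes univariate tanh networks with compactly supported Gevrey parameter distributions by their complex singularities and decay rates. In contrast, a generic activation function has no compactly supported ghosts except those made of constant neurons. As applications, logistic location-scale mixtures are not identifiable on any open set, and recovery of bounded weights is exponentially unstable in the width.

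## 1 Introduction

Two theories give opposite answers to the question of whether a network's function determines its parameters. At finite width, an irreducible tanh network is unique up to permutations and sign changes (Sussmann, 1992), and related statements hold for deep networks (Fefferman, 1994; Vlačić and Bölcskei, 2021). At infinite width, Sonoda, Ishikawa and Ikeda (2021) showed that the operator $S$ sending a parameter distribution to its function has an infinite-dimensional null space. They expanded its elements, the ghosts, in ridgelet series.

In this study, we investigate the case between the two: infinite width with bounded weights. This is the setting of the generalization bound of Sonoda et al., and of a mean-field limit with a compactly supported neuron distribution. The ridgelet series lives on the whole parameter space, and it does not tell whether a given bounded region supports any ghost. Apart from sign symmetry, all cancellation might require weights tending to zero or infinity.

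For a generic activation function, boundedness does remove the ghosts. For the standard ones we show that it does not, however small the region. The difficult case is tanh and its relatives. Their neurons satisfy no linear differential equation in the parameters, and each has infinitely many complex poles that a ghost must cancel.

We resolve this case by determining which functions a given range of weights can represent. A tanh neuron has an expansion in poles and an expansion in exponentials. At frequency $T$ in the logarithm of the weight, about $\sqrt T$ terms of each expansion suffice, and isolating them is cheap enough to be paid for by Gevrey smoothness. The key technical result is the comb expansion, Lemma 7. Appendix A discusses earlier work, and Appendix B contains the proofs.

### 1.1 Contributions of this study

**Structure theorem (Theorem 4).** For weight ranges $(a_0,a_1)$ with $a_1>3a_0$, we characterize exactly the univariate functions represented by tanh networks with Gevrey parameter distributions. For narrower ranges, the same conditions suffice after finitely many differentiations.

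**Existence theorem (Theorem 5).** Every nonempty open set of parameters carries smooth ghosts. Moreover, some nonconstant function is computed exactly by a tanh network with weights in $(1,1.01)$ and by another with weights in $(100,101)$, both with biases in $(-0.01,0.01)$.

**Dependence on the activation (§4).** Ghosts supported at a single point exist exactly for holonomic activations, such as ReLU and GELU. Generic activations have no nontrivial ghost of compact support. The tanh family lies strictly between these cases.

**Finite models (§5).** Width-$p$ networks with distant hidden weights and bounded output weights can agree to within $e^{-cp}$ while staying away from the constant functions.

## 2 Preliminaries

**Notations.** We write $\hat E(\lambda)=\int E(y)e^{-i\lambda y}dy$ and call $\operatorname{supp}\hat E$ the *spectrum* of $E$. We put $e_\lambda(y)=e^{i\lambda y}$ and $\langle\tau\rangle=(1+\tau^2)^{1/2}$. Unmarked norms are $L^2$-norms. Positive constants $c,C$ may change between occurrences.

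Fix $s\in(1,2)$ and put $\rho=1/s$. A function is *Gevrey* if its derivatives of order $l$ are bounded by $C^{l+1}l!^s$. For an open set $\mathcal V$, let $\mathcal G(\mathcal V)$ denote the complex Gevrey functions with compact support in $\mathcal V$.

### 2.1 Integral representation

For a continuous activation $\sigma$ and a compactly supported function or measure $\gamma$, put
$$S[\gamma](x)=\int_{\mathbb R^m\times\mathbb R}\gamma(a,b)\,\sigma(a\cdot x-b)\,da\,db,\qquad x\in\mathbb R^m.$$
A *ghost* is an element of $\ker S$.

**Definition 1 (Logistic type).** A smooth real function $\sigma$ is of *logistic type* if
$$\sigma^{(r)}(u)=c_\sigma\,\partial_u^{r'}\big[u^q\tanh(\omega u)\big]$$
for some integers $r,r',q\ge0$ and constants $c_\sigma\ne0$, $\omega>0$.

Tanh, sigmoid and softplus have $q=0$. SiLU, $u/(1+e^{-u})$, has $q=1$.

### 2.2 Poles and decay rates

Let $m=1$ and write $b=at$. For intervals $I\subset(0,\infty)$ and $J$, put $\mathcal V(I,J)=\{(a,at):a\in I,\ t\in J\}$. With $\mathbb K=\pi(\mathbb Z+\frac12)$, the two expansions of tanh are
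$$\tanh x=\sum_{k\in\mathbb K}\frac1{x-ik},\qquad \tanh x=1+2\sum_{l\ge1}(-1)^le^{-2lx}\quad(\operatorname{Re}x>0),\tag{1}$$
where the first sum is taken symmetrically. Put $\mathbb L=2\mathbb Z\setminus\{0\}$ and
$$\Sigma(I)=\bigcup_{k\in\mathbb K}k/I,\qquad \Lambda(I)=\bigcup_{n\in\mathbb L}nI.$$
We call $k/I$ a *pole band* and $nI$ a *decay band*. If $I$ has positive length, consecutive bands eventually overlap. Hence both unions have bounded complements.

**Definition 2 (Class $\mathcal P$).** Let $I,J$ be open intervals. A function $g:\mathbb R\to\mathbb C$ belongs to $\mathcal P(I,J)$ if there are compact intervals $I'\subset I$ and $[t_-,t_+]\subset J$ such that:

- **(P1)** $g$ extends holomorphically to $\mathbb C\setminus\big([t_-,t_+]+i\Sigma(I')\big)$.
- **(P2)** For $u>0$, we have $g(t_\pm\pm u)=\int_0^\infty h_\pm(\lambda)e^{-\lambda u}d\lambda$, where $h_\pm$ are supported in $\Lambda(I')$ and $\|(\lambda\partial_\lambda)^lh_\pm\|\le C^{l+1}l!^s$ for all $l\ge0$.

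### 2.3 Pole expression

Let $\sigma$ be of logistic type. Rescaling the parameters, assume $\omega=1$, and put $j_0=\max(1,r')$. We describe a function through its sources on the imaginary axis, using the Cauchy transform
$$\mathcal C[E](x)=\int\frac{E(y)}{x-iy}\,dy.$$
The source of tanh is the comb $\Pi$ below. Its second expression is the Poisson summation formula:
$$\Pi=\sum_{k\in\mathbb K}\delta_k=\frac1\pi\sum_{n\in2\mathbb Z}(-1)^{n/2}e_n.$$
For $j\ge j_0$, put $Z_j=\partial^{j+q}(y^q\Pi)$. It has support in $\mathbb K$ and spectrum in $\mathbb L$. Averaging over weights $a=e^\alpha$ is expressed by
$$U_\alpha E(y)=e^{\alpha/2}E(e^\alpha y),\qquad \phi\star Z=\int\phi(\alpha)U_\alpha Z\,d\alpha.$$
Here $U_\alpha=e^{-i\alpha D}$, with the self-adjoint generator $D=i(y\partial+\frac12)$. For a positive function $v$, write $\|E\|_v=\|v(D)E\|$.

Fix a compact interval $I\subset(0,\infty)$ of positive length, and a weight $w(\tau)=e^{c_0|\tau|^\rho}$ with $c_0>0$.

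**Class $X$ of sources.** Let $X$ be the Hilbert space of functions $E$ with $\|E\|_w<\infty$, support in $\Sigma(I)$ and spectrum in $\Lambda(I)$. Let $X_\infty=\{E:D^lE\in X\text{ for all }l\ge0\}$.

**Class $\mathcal M$ of coefficients.** Let $\mathcal M$ consist of the sequences $\boldsymbol\phi=(\phi_j)_{j\ge j_0}$ of functions supported in $\log I$ such that
$$\|\boldsymbol\phi\|_{(N)}=\sum_j\big\|(j+|\tau|)^{Nj}w^{1/2}\hat\phi_j\big\|<\infty\quad\text{for all }N.$$
Put $L\boldsymbol\phi=\sum_j\phi_j\star Z_j$. By (4) below, this series converges in $L^2$. Its sum has support in $\Sigma(I)$ and spectrum in $\Lambda(I)$.

**Lemma 3 (Pole expression).** *Let $t\mapsto\boldsymbol\phi(t)\in\mathcal M$ be Gevrey in each norm and supported in a compact interval $J$. Then some Gevrey function $\gamma$ supported in $\mathcal V(I,J)$ satisfies*
$$S[\gamma](x)=\int\mathcal C[L\boldsymbol\phi(t)](x-t)\,dt,\qquad x\in\mathbb R.$$

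## 3 Main results

### 3.1 Structure theorem

**Theorem 4 (A Paley–Wiener theorem for tanh networks).** *Let $\sigma=\tanh$ and $m=1$. Let $I=(a_0,a_1)$ with $0<a_0<a_1<\infty$, let $J$ be a nonempty bounded open interval, and put $\mathcal V=\mathcal V(I,J)$.*

1. *If $\gamma\in\mathcal G(\mathcal V)$, then $S[\gamma]'\in\mathcal P(I,J)$.*
2. *If $g\in\mathcal P(I,J)$, then $g^{(d)}=S[\gamma]'$ for some $d\ge0$ and $\gamma\in\mathcal G(\mathcal V)$.*
3. *We have $\{S[\gamma]':\gamma\in\mathcal G(\mathcal V)\}=\mathcal P(I,J)$ if and only if $a_1>3a_0$.*

When $a_1>3a_0$, the bands merge into $\{|y|>\pi/(2a_1)\}$ and $\{|\lambda|>2a_0\}$. The largest permitted weight then governs the strip of analyticity, the smallest governs the decay rate, and $J$ locates the singularities. The theorem says that there are no further constraints. In particular, the arithmetic spacing of each neuron's poles leaves no trace.

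### 3.2 Existence theorem

The conditions in Definition 2 depend on $I$ only through bounded gaps. A function with large enough gaps is therefore compatible with several weight ranges at once.

**Theorem 5 (Ghosts in every open set).** *Let $\sigma$ be of logistic type and $m\ge1$. Let $\mathcal V_1,\dots,\mathcal V_N\subset\mathbb R^m\times\mathbb R$ be open sets that all meet one ray $\{\lambda(a,b):\lambda>0\}$ with $a\ne0$. Then there are real $\gamma_i\in C_c^\infty(\mathcal V_i)$ and a nonconstant function $f$ such that*
$$S[\gamma_1]=\dots=S[\gamma_N]=f\quad\text{on }\mathbb R^m.$$
*Consequently, $\ker S\cap C_c^\infty(\mathcal V)$ is infinite-dimensional for every nonempty open set $\mathcal V$.*

Choose a nonzero real ghost with $\int\gamma=0$, and normalize its positive and negative parts. This gives the following.

**Corollary 6.** *For $\sigma$ of logistic type, every nonempty open set of parameters supports two mutually singular probability densities with compact support and the same network function.*

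For the sigmoid with $m=1$ and $a>0$, that function is the distribution function of a logistic location-scale mixture. Hence such mixtures are not identifiable on any open set of locations and scales.

### 3.3 Comb expansion

Both theorems rest on the following lemma.

**Lemma 7 (Comb expansion).** *Let $I=[a_0,a_1]$ with $a_1/a_0$ irrational.*

1. *$X\cap L\mathcal M$ is closed and has finite codimension in $X$. There is a continuous linear map $K:X\cap L\mathcal M\to\mathcal M$ with $LK=\mathrm{id}$.*
2. *There is $d\ge0$ such that $\partial^dX_\infty\subset X\cap L\mathcal M$.*
3. *If $q=0$, $j_0=1$ and $a_1>3a_0$, one can take $d=0$.*

## 4 Ghosts for other activation functions

Call $\sigma$ *holonomic* if it satisfies a nontrivial linear differential equation with polynomial coefficients, in the sense of distributions. Examples are ReLU, leaky ReLU, ELU, GELU, erf, arctan and sine. Here local ghosts are elementary.

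**Proposition 8.** *A continuous $\sigma$ is holonomic if and only if, for $m=1$, some nonzero distribution supported at a point with $a>0$ is a ghost. In that case, for every $m$, each nonempty open set carries an infinite-dimensional space of smooth compactly supported ghosts.*

A point-supported ghost is understood through an identity of distributions in $x$. An activation of logistic type has infinitely many complex singularities, so it is not holonomic. The next theorem shows that neither existence result can hold for all activations.

**Theorem 9 (Generic absence of ghosts).** *Let $\sigma_0$ be continuous. For a residual set of $\sigma\in\sigma_0+C_0(\mathbb R)$ in the uniform metric, the following holds for every $m$. If $\mu$ is a compactly supported finite signed measure and $S[\mu]=0$ on the unit ball, then $\mu$ is carried by $\{a=0\}$.*

## 5 Ghosts in the finite models

**Corollary 10.** *Let $\sigma,\mathcal V_1,\mathcal V_2$ be as in Theorem 5, and fix a closed input ball. There are a function $f$, nonconstant on that ball, and constants $c,C>0$ with the following property. For each $p\ge2$ and $i=1,2$, some network $f_{i,p}$ with at most $p$ neurons, all in $\mathcal V_i$, has output weights of $\ell^1$-norm at most $C$ and satisfies $|f_{i,p}-f|\le Ce^{-cp}$ on the ball.*

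Thus Sussmann's theorem has no stability estimate that is uniform in the width, even with all weights bounded. With Gaussian label noise of fixed variance, the two models have Kullback–Leibler divergence $O(e^{-2cp})$ per sample. Deciding whether the hidden weights are near $1$ or near $100$ can therefore require exponentially many samples in $p$.

## 6 Discussion

Sonoda et al. (2021) proposed to improve norm-based generalization bounds by projecting out the ghosts. Suppose that this projection is formed on a bounded open parameter domain. By Theorem 5 and Proposition 8, it has an infinite-dimensional kernel for all the standard activations listed above. By Theorem 9, an arbitrarily small uniform change of the activation turns it into the identity.

Theorem 4 concerns one input variable and Gevrey parameter distributions, whereas the existence results hold in every dimension. We have not characterized the functions represented by arbitrary compactly supported measures, nor classified all activations with local ghosts. The compactness argument also gives no explicit bound on the norms of the $\gamma_i$ in Theorem 5.

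## References

Amrein, W. O. and Berthier, A. M. (1977). On support properties of $L^p$-functions and their Fourier transforms. *J. Funct. Anal.*, 24:258–267.

Bioli, I., Gonnella, I. C., Marcati, C., and Pichi, F. (2026). Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553.

Burnol, J.-F. (2004). On Fourier and Zeta(s). *Forum Math.*, 16:789–840.

Duffin, R. J. and Weinberger, H. F. (1991). Dualizing the Poisson summation formula. *PNAS*, 88:7348–7350.

Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, 10:507–555.

Grohs, P. and Trödler, M. (2026). Full rank and stable sampling of tanh networks. arXiv:2611.25867.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Ann. Statist.*, 44:2726–2755.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*. Springer, second edition.

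Maiorov, V. and Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25:81–91.

Ongie, G., Willett, R., Soudry, D., and Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: The multivariate case. *ICLR*.

Sonoda, S., Ishikawa, I., and Ikeda, M. (2021). Ghosts in neural networks: Existence, structure and role of infinite-dimensional null space. arXiv:2106.04770, revised July 2026.

Sussmann, H. J. (1992). Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5:589–593.

Teicher, H. (1960). On the mixture of distributions. *Ann. Math. Statist.*, 31:55–73.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*. Oxford, second edition.

Vlačić, V. and Bölcskei, H. (2021). Affine symmetries and neural network identifiability. *Adv. Math.*, 376:107485.

## A Further backgrounds

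### A.1 Identifiability and representation

The closest work is Sonoda et al. (2021). Its 2026 revision also discretizes a given finite-measure ghost with error $O(p^{-1/2})$. Grohs and Trödler (2026) and Bioli et al. (2026) study the nondegeneracy of tanh networks at fixed finite width. For ReLU, homogeneity removes the scale variable, and Ongie et al. (2020) describe the representable functions through the Radon transform.

Non-identifiability of Gaussian location-scale mixtures is classical (Teicher, 1960). Ho and Nguyen (2016) analyze the role of the heat equation in such mixtures, and Proposition 8 is a general form of that mechanism. Theorem 9 is in the spirit of the specially constructed activations of Maiorov and Pinkus (1999). We know of no earlier version of Theorems 4 and 5.

### A.2 Origins of the method

Studying tanh networks through their poles is the approach of Fefferman (1994). The averages $\phi\star\Pi$ are co-Poisson sums, and functions with a gap in both support and spectrum form Sonine spaces (Duffin and Weinberger, 1991; Burnol, 2004). Our division into $\sqrt T$ poles and $\sqrt T$ exponentials is modeled on the Hardy–Littlewood approximate functional equation (Titchmarsh, 1986, Chapter IV). The operator $(1-AB)^{-1}$ in B.6 is a standard device from uncertainty principles (Amrein and Berthier, 1977).

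## B Theoretical Details and Proofs

### B.1 Weights, cutoffs and symbols

Fix $\rho<\rho'<\theta<1$, and $\varepsilon>0$ such that $\eta:=\frac12+7\varepsilon<\rho$. A *bump* is a compactly supported function in a fixed Gevrey class whose order lies in $(1,1/\theta)$. Its Fourier transform is $O(e^{-C|\tau|^\theta})$ for every $C$. Bumps provide partitions of unity, and they are stable under analytic multipliers and analytic changes of variable (Hörmander, 1990, §§1.3, 1.4, 8.4).

Put $z=\frac12-i\tau$ and $(z)_l=z(z+1)\cdots(z+l-1)$. The Mellin transform
$$\tilde E(\tau)=\Big(\int_0^\infty E(\pm y)y^{-z}dy\Big)_\pm\in\mathbb C^2$$
is a constant multiple of a unitary map, and it turns $D$ into multiplication by $\tau$. Call an even weight $v$ *moderate* if $v(\tau)\le Cv(\tau')e^{C|\tau-\tau'|^\theta}$. We use four facts, in which $v$ is moderate.

**(F1) Cutoffs.** Multiplication by a bump supported away from $0$ is a convolution in $\tau$. By Young's inequality it is bounded for $\|\cdot\|_v$, uniformly over all dilates of the bump. The Fourier transform turns $D$ into $-D$, so it preserves $\|\cdot\|_v$ up to a constant. The same bound therefore holds for Fourier multipliers.

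**(F2) Derivatives.** Since $y^l\partial^l=\prod_{j=0}^{l-1}(y\partial-j)$,
$$\|y^l\partial^lE\|_v\le\|(|D|+l)^lE\|_v.\tag{2}$$
Division by $y$ is bounded for $\|\cdot\|_v$ on functions vanishing in a fixed neighborhood of $0$. To see this, split $1/y$ dyadically and sum the geometrically decreasing bounds from (F1). Hence $\partial X_\infty\subset X_\infty$, with $\|\partial^dE\|_w\le C_d\|\langle D\rangle^dE\|_w$.

**(F3) Bands.** Call $\delta_k$ $(k\in\mathbb K)$ and $e_n$ $(n\in\mathbb L)$ *atoms*. On the half-lines containing $k$ and $n$, respectively,
$$(\phi\star\delta_k)(y)=\frac{\phi(\log(k/y))}{|ky|^{1/2}},\qquad \widehat{\phi\star e_n}(\lambda)=2\pi\frac{\phi(\log(\lambda/n))}{|n\lambda|^{1/2}}.$$
Thus a function $F$ supported in $k/I$ equals $\phi\star\delta_k$, where $\phi$ is supported in $\log I$ and $\|v\hat\phi\|\le C|k|^{1/2}\|F\|_v$. The same holds with $e_n$ and $|n|^{1/2}$ when the spectrum of $F$ lies in $nI$.

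**(F4) Symbols.** A distribution $Z$ has *symbol* $\tilde Z$ if $\phi\star Z\in L^2$ has Mellin transform $\hat\phi\tilde Z$ for all $\phi\in C_c^\infty$. The symbol of $\delta_y$, $y\ne0$, is $|y|^{-z}$ in the component $\operatorname{sign}y$ and zero in the other. By differentiation and integration, if $\nu$ is a measure with $\int|y|^{-l-1/2}d|\nu|<\infty$, then
$$\widetilde{\partial^l\nu}=(z)_l\int y^{-l}\tilde\delta_y\,d\nu(y).\tag{3}$$
In particular, with $W_j=\sum_{k\in\mathbb K}k^{-j}\delta_k$,
$$\tilde Z_j=(z)_{j+q}\tilde W_j,\qquad |\tilde Z_j|\le C(j+q+|\tau|)^{j+q}.\tag{4}$$
By (F3), the atoms have uniformly bounded symbols. Finally, for a polynomial $P$,
$$\phi\star P(D)Z=\big(P(-i\partial_\alpha)\phi\big)\star Z,\qquad \partial(\phi\star Z_j)=(e^\alpha\phi)\star Z_{j+1}.\tag{5}$$

### B.2 Lemma 3

*Proof.* Put $\kappa(x)=x^q\tanh x$. Integration by parts gives $\mathcal C\partial=i\partial\mathcal C$. Moreover, $(x^q-(ik)^q)/(x-ik)$ is a polynomial of degree less than $q$. Hence (1) yields
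$$\mathcal C[Z_j]=i^j\kappa^{(j+q)}=c_\sigma^{-1}i^j\sigma^{(n_j)},\qquad n_j=j+q+r-r'.$$
The operator $\mathcal C$ commutes with $U_\alpha$ and is bounded from $L^2(\Sigma(I))$ to $L^\infty(\mathbb R)$. We may therefore apply it term by term. Integrating by parts in $t$, we obtain
$$\int\mathcal C[L\boldsymbol\phi(t)](x-t)\,dt=\iint\Gamma(\alpha,t)\,\sigma(e^\alpha(x-t))\,d\alpha\,dt,$$
where
$$\Gamma=c_\sigma^{-1}\sum_ji^je^{(1/2-n_j)\alpha}\partial_t^{n_j}\phi_j.$$
The Gevrey hypothesis for $\|\cdot\|_{(3)}$ implies
$$|\partial_\alpha^{l'}\partial_t^{l+n_j}\phi_j|\le C^{l+l'+j+1}(l!\,l'!\,n_j!)^sj^{-3j}.$$
The exponential factors are bounded by $C^j$ on a complex neighborhood of $\log I$. Since $n_j=j+O(1)$ and $s<2$, the series converges to a Gevrey function. Take $\gamma(e^\alpha,e^\alpha t)=e^{-2\alpha}\Gamma(\alpha,t)$. ∎

### B.3 Exact isolation of low atoms

Let $\mathcal Z$ be the linear span of all $P(D)Z_j$, with $P$ a polynomial and $j\ge j_0$. It is invariant under $D$ and $\partial$. Since $\partial^ly^l$ is a polynomial in $D$, it contains $\partial^j(y^{l+q}\Pi)$ whenever $j\ge l+q+j_0$.

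**Lemma 11.** *Let $H>0$.*

1. *For $k\in\mathbb K\cap(-H,H)$, there are $Z\in\mathcal Z$ and $l\ge0$ with $Z=\partial^l\delta_k$ and $\hat Z=0$ on $(-H,H)$.*
2. *For $n\in\mathbb L\cap(-H,H)$, there is $Z\in\mathcal Z$ with $Z=0$ and $\hat Z=\hat e_n$ on $(-H,H)$.*

*Proof.* For part 1, let $P(y)$ be the product of $y-k'$ over $k'\in\mathbb K\cap(-H,H)$ with $k'\ne k$. Put $N=\deg P+q+j_0$ and
$$Z=\partial^N\prod_{n'\in\mathbb L\cap(-H,H)}(\partial-in')^N\,[Py^q\Pi]\in\mathcal Z.$$
On $(-H,H)$, we have $\hat Z=0$ and $Z=Q(\partial)\delta_k$ for a nonzero polynomial $Q$. The operator $\partial\circ(y-k)$ preserves $\mathcal Z$ and enlarges neither support nor spectrum. It multiplies $\partial^l\delta_k$ by $-l$. A polynomial in this operator isolates one term of $Q(\partial)\delta_k$.

For part 2, include every $k'\in\mathbb K\cap(-H,H)$ in $P$, and omit the factor $n'=n$. Then $Z=0$ on $(-H,H)$, and its only component with frequency in that interval is $Q(y)e_n$ for a polynomial $Q$. Each remaining differential factor is injective on $\mathbb C[y]e_n$, so $Q\ne0$. Apply $(\partial-in)^{\deg Q}$ and normalize. ∎

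### B.4 Isolation at a high Mellin frequency

**Lemma 12.** *Fix $M>0$ and let $T$ be sufficiently large. For every atom $\Theta$ whose index has modulus at most $T^{1/2+2\varepsilon}$, there are polynomials $P_j$, $j_0\le j\le T^\eta$, such that*
$$|P_j(\tau)|\le(2+|\tau|)^{T^\eta}\quad(\tau\in\mathbb R),\qquad \Big|\tilde\Theta-\sum_jP_j\tilde Z_j\Big|\le T^{-M}\quad(T/2\le|\tau|\le4T).$$

*Proof.* Write $T_l=\lceil T^{1/2+l\varepsilon}\rceil$. All errors below are measured on $T/2\le|\tau|\le4T$.

**(a) The combs $W_j$ for $j_0\le j\le T_5$.** We have $1/(z)_{j+q}=\overline{(z)_{j+q}}\,F(\tau^2)$, where
$$F(u)=\prod_{l=0}^{j+q-1}\big((l+\tfrac12)^2+u\big)^{-1}.$$
The function $F$ is holomorphic and bounded by $4$ on $\operatorname{Re}u>0$. Its Taylor polynomial of degree $T_6$ at $16T^2$ therefore has error at most $256(63/64)^{T_6}$ on $[T^2/4,16T^2]$. Also $|(z)_{j+q}|\le e^{O(T_5\log T)}$. By (4), a polynomial multiple of $\tilde Z_j$ approximates $\tilde W_j$ within $e^{-T_6/100}$.

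**(b) The atoms $\delta_{k_0}$ for $|k_0|\le T_2$.** Put
$$Q(k)=\Big(\frac{k_0}k\Big)^{T_5}\prod_{\substack{k'\in\mathbb K,\ |k'|\le2T_2\\k'\ne k_0}}\frac{k-k'}{k_0-k'}.$$
The product has at most $2T_2$ factors. Thus $Q(k)=\sum_{j=j_0}^{T_5}Q_jk^{-j}$ with $\sum|Q_j|\le e^{O(T_5\log T)}$. It equals $1$ at $k_0$ and vanishes at the other $k\in\mathbb K$ with $|k|\le2T_2$. Moreover,
$$\sum_{|k|>2T_2}|Q(k)|\le\sum_{|k|>2T_2}(T_2/|k|)^{T_5}|k|^{2T_2}\le e^{-T_5/2}.$$
Hence $\sum Q_j\tilde W_j$ is within $e^{-T_5/2}$ of $\tilde\delta_{k_0}$. Substituting (a) gives an approximation of the required form with error at most $2e^{-T_5/2}$.

**(c) The atoms $e_n$ for $|n|\le T_2$.** Fix $\beta_0\in C_c^\infty$ with integral $1$, and put
$$\beta=\pi\big(\pi^{-1}1_{[-\pi/2,\pi/2]}\big)^{*j_0}*\beta_0,\qquad \beta_n=(-1)^{n/2}\beta e_n.$$
Since $\beta*\Pi=1$, we have $\beta_n*\Pi=e_n$. Since $\hat\beta$ vanishes to order at least $j_0$ on $\mathbb L$, the moments of $\beta_n$ of order less than $j_0$ vanish. Split $\Pi=\Pi_<+\Pi_>$, where $\Pi_<$ contains the points with $|k|\le H:=T^{1/2-3\varepsilon}$.

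The smooth function $\beta_n*\Pi_<$ is supported in $[-2H,2H]$. Applying $D^l$ to it gives a function bounded by $C_l(H|n|)^l\le C_l'T^{(1-\varepsilon)l}$. Its symbol is therefore $O_l(T^{1/4-\varepsilon l})$, which is at most $T^{-M-1}$ for a suitable fixed $l$.

For the other part, Taylor's formula gives
$$\beta_n=\sum_{j_0\le l<T_4}c_l\,\partial^l\delta_0+\partial^{T_4}\nu.$$
Here $|c_l|\le C$, and $\nu$ is a measure on a fixed interval with mass at most $C^{T_4}/T_4!$. By (3), the symbol of $\partial^{T_4}(\nu*\Pi_>)$ is bounded by
$$H\Big(\frac{CT}{HT_4}\Big)^{T_4}\le e^{-T_4}.$$
Each remaining distribution $\partial^l\Pi_>$ has symbol
$$(z)_l\Big(\tilde W_l-\sum_{|k|\le H}k^{-l}\tilde\delta_k\Big).$$
Substitute (a) and (b). Their errors are multiplied by at most $e^{O(T_4\log T)}$, so their total remains below $T^{-M-1}$.

In all cases, $j\le T_5$, and the resulting polynomials have degree $O(T_6)$ and coefficients bounded by $e^{O(T_6)}$. Since $T_6=o(T^\eta)$, the growth bound follows. ∎

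### B.5 Lemma 7

*Proof.* We construct a continuous linear map $K':X\to\mathcal M$ such that $1-LK'$ is a compact operator on $X$. Every operation below is linear in $E$, and estimates are stated for $\|E\|_w\le1$.

Choose $\xi>1$ with $\xi^3<a_1/a_0$. Choose a bump $\chi\ge0$ supported in $[1,\xi^2]$ such that the functions $\chi_{l,\pm}(y)=\chi(\pm y/\xi^l)$, $l\in\mathbb Z$, sum to $1$ away from $0$. Ratios of consecutive positive elements of $\mathbb K$ and of $\mathbb L$ tend to $1$. Hence there is $l_0$ such that, for $l\ge l_0$, the support of $\chi_{l,\pm}$ lies in one pole band and also in one decay band. Put $G=\xi^{l_0+2}$.

**Step 1: Remove the low bands exactly.** Since $a_1/a_0$ is irrational, no two pole bands share an endpoint. Their interiors relative to $\Sigma(I)$ therefore cover $\Sigma(I)$. Choose finitely many bumps, supported away from $0$, that sum to $1$ on $\Sigma(I)\cap[-eG,eG]$ and whose supports each meet $\Sigma(I)$ within a single band. By (F3), their products with $E$ have the form $\phi\star\delta_k$. The same construction on the Fourier side gives finitely many pieces $\phi\star e_n$.

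Apply Lemma 11 to the atoms involved, with $H$ larger than their indices in modulus and larger than $eG\max(a_1,1/a_0)$. Replace each piece $\phi\star e_n$ by the corresponding $\phi\star Z$.

For a piece $\phi\star\delta_k$, the lemma supplies $\partial^l\delta_k$, whose symbol is $Q\tilde\delta_k$ with $Q(\tau)=(z)_lk^{-l}$. Require that the entire function $\hat\phi$ vanish at the $l$ simple zeros of $Q$. By the classical Paley–Wiener theorem, $\hat\phi/Q$ is then the Fourier transform of a function $\phi^\flat$ supported in $\log I$. Also, $|Q|$ is bounded below on $\mathbb R$. Replace the piece by $\phi^\flat\star Z$.

These requirements define a closed subspace $X'\subset X$ of finite codimension. By (5), the sum of the replacements is $LK_0E$ for a continuous map $K_0:X'\to\mathcal M$. For $E\in X'$, both $E^\circ=E-LK_0E$ and its Fourier transform vanish on $[-eG,eG]$. Only finitely many $Z\in\mathcal Z$ occur, so (4) gives a fixed $M_0$ with
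$$\|\langle D\rangle^{-M_0}E^\circ\|_w\le C.$$

**Step 2: Decompose in Mellin frequency.** Let $\chi_0$ be a bump supported in $[-1,1]$ with $\chi_0(0)=1$. For dyadic $T\ge T_*$, where $T_*$ is sufficiently large, put
$$\psi_T=\frac1{2\pi}1_{\{T\le|\tau|<2T\}}*\hat\chi_0,\qquad E_T=\psi_T(D)E^\circ.$$
The remainder $E_{\rm low}=E^\circ-\sum_TE_T$ satisfies $\|\langle D\rangle E_{\rm low}\|_w\le C$, by the decay of $\hat\chi_0$. The operator $\psi_T(D)$ involves only dilations with $|\alpha|\le1$. Hence $E_T$ and $\hat E_T$ vanish on $[-G,G]$. The weights
$$v_T(\tau)=w(\tau)\exp\big(\operatorname{dist}(|\tau|,[T,2T])^\theta\big)$$
are uniformly moderate, and $\|E_T\|_{v_T}\le CT^{M_0}$.

Put $Y=T^{1/2+\varepsilon}$. Let $A_T$ be multiplication by the sum of the $\chi_{l,\pm}$ with $l\ge l_0$ and $\xi^l\le Y$. Let $B_T$ be the Fourier multiplier given by the same function. Write
$$F_T=(1-A_T)E_T,\qquad r_T=(1-B_T)F_T,\qquad E_T=A_TE_T+B_TF_T+r_T.$$
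By (F1), the $v_T$-norms of $F_T$ and $r_T$ are at most $T^{M_0+1}$.

**Step 3: The term $r_T$ is negligible.** We have $|\hat r_T|\le|\hat F_T|$, and $\hat r_T=0$ for $G\le|\lambda|\le Y$.

First consider $|\lambda|\ge Y$, and take $l=\lceil T^{\rho'}\rceil$. Since $\rho'<\theta$, we have $(|\tau|+l)^l\le(CT)^lv_T(\tau)$ for all $\tau$. The function $F_T$ is supported in $|y|\ge Y$. Hence (2) gives
$$\|\hat F_T\|_{L^2(|\lambda|\ge Y)}\le CY^{-2l}\|y^l\partial^lF_T\|\le(CT^{-2\varepsilon})^lT^{M_0+1}.$$

For $|\lambda|\le G$, we have $\hat F_T=-\widehat{A_TE_T}$. This is a sum of $O(\log T)$ pairings of $E_T$ with functions $\chi_{l,\pm}e_\lambda$. Put $v_*(\tau)=e^{|\tau|^\theta}$, and let $\chi^*$ be a bump on $(0,\infty)$ equal to $1$ on $\operatorname{supp}\chi$. By (F1), multiplication by $y\chi^*_{l,\pm}$ has norm at most $CY$ for $\|\cdot\|_{v_*}$. Expanding the exponential in a power series gives $\|\chi_{l,\pm}e_\lambda\|_{v_*}\le e^{CY}$. Since $v_*v_T\ge e^{T^\theta}$, each pairing is at most $CT^{M_0}e^{CY-T^\theta}$.

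Together these bounds give $\|r_T\|\le e^{-T^{\rho'}}$. Use this on $|\tau|\le4T$, where $w\le e^{CT^\rho}$, and use the $v_T$-bound elsewhere. We obtain
$$\|\langle D\rangle r_T\|_w\le T^{-1}.\tag{6}$$

**Step 4: Replace the atoms.** By (F1) and (F3), $A_TE_T+B_TF_T$ is a sum of $O(\log T)$ terms $\phi\star\Theta$. Each $\phi$ is supported in $\log I$ and satisfies $\|v_T\hat\phi\|\le T^{M_0+1}$. Each atom has index at most $CY\le T^{1/2+2\varepsilon}$ in modulus. Apply Lemma 12 with $M=M_0+4$, and put $\phi_j=P_j(-i\partial_\alpha)\phi$. These functions are still supported in $\log I$.

Write $\Omega=\max(T,|\tau|)$. Outside $T/2\le|\tau|\le4T$, the symbol error is at most $(3\Omega)^{CT^\eta}$ by (4), whereas $w/v_T\le e^{-(\Omega/2)^\theta}$. Inside this range, the error is at most $T^{-M}$. Therefore
$$\Big\|\langle D\rangle\Big(\phi\star\Theta-\sum_j\phi_j\star Z_j\Big)\Big\|_w\le CT^{-2}.\tag{7}$$

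For all $\tau$ and all $j\le T^\eta$, we also have
$$(j+|\tau|)^{Nj}|P_j(\tau)|\le(3\Omega)^{(N+1)T^\eta},\qquad w^{1/2}/v_T\le e^{-c\Omega^\rho}.$$
Since $\eta<\rho$, it follows that $\|(\phi_j)_j\|_{(N)}\le C_Ne^{-cT^\rho}$. Summing over the pieces and over $T$ defines a continuous map $K_1:X'\to\mathcal M$.

**Step 5: Compactness.** Set $K'=K_0+K_1$ on $X'$, and $K'=0$ on a finite-dimensional complement. Put $R=1-LK'$. For $E\in X'$, the function $RE$ has support in $\Sigma(I)$ and spectrum in $\Lambda(I)$, because both $E$ and $LK'E$ do. By (6), (7) and the bound on $E_{\rm low}$,
$$\|\langle D\rangle RE\|_w\le C\|E\|_w.\tag{8}$$

Every $F\in X$ vanishes near $0$, and so does $\hat F$. Thus (2) gives $\|\partial F\|+\|yF\|\le C\|F\|_w$. By Rellich's theorem, $X$ embeds compactly in $L^2$. For every $N>0$,
$$\|F\|_w\le w(N)\|F\|+N^{-1}\|\langle D\rangle F\|_w.$$
With (8), this shows that $R$ is compact on $X$.

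Consequently, $(1-R)X$ is closed, has finite codimension, and admits a bounded right inverse of $1-R$. It is contained in $X\cap L\mathcal M$. Compose that inverse with $K'$, and extend it by choosing preimages of a basis of a finite-dimensional complement in $X\cap L\mathcal M$. This proves part 1.

**Step 6: The quotient.** By (5), $L\mathcal M$ is invariant under $D$ and $\partial$. For $\partial$, note that multiplication by $e^\alpha$ on $\log I$ is multiplication by a bump. Its norm for the $j$-th weight in $\|\cdot\|_{(N)}$ is at most $C_Nj^{C_Nj}$. This factor and the shift of index are absorbed by increasing $N$.

Thus $\partial$ and $y\partial$ act on the finite-dimensional quotient $\mathcal Q=X_\infty/(X_\infty\cap L\mathcal M)$. Since $[\partial^d,y\partial]=d\,\partial^d$, the nonzero powers of $\partial$ on $\mathcal Q$ are eigenvectors of one linear map on $\operatorname{End}\mathcal Q$, with distinct eigenvalues. There are only finitely many, so $\partial$ is nilpotent on $\mathcal Q$. This proves part 2.

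Under the hypotheses of part 3, the complement of $\Sigma(I)$ is a single interval around $0$. Given $E\in X_\infty$, define $F$ by $\hat F=\hat E/(i\lambda)$. By (F2) on the Fourier side, all norms $\|D^lF\|_w$ are finite. Also, $F$ is constant on that interval. Hence $F(0)=0$ implies $E\in\partial X_\infty$.

For a nonzero bump $\phi\ge0$ supported in $\log I$, the element $(e^\alpha\phi)\star Z_1$ of $X_\infty\cap L\mathcal M$ has $F=\phi\star(\Pi-1/\pi)$, so $F(0)<0$. Subtracting a multiple of it shows that $\partial$ is surjective on $\mathcal Q$. Since $\partial$ is also nilpotent, $\mathcal Q=0$. ∎

### B.6 Theorem 4

*Proof.* **Necessity.** Choose $I'$ and $[t_-,t_+]$ so that the support of $\gamma$ lies in the interior of $\mathcal V(I',[t_-,t_+])$. Condition (P1) follows from the location of the poles. By (1), the function $h_+$ for $S[\gamma]'$ is
$$h_+(\lambda)=\sum_{l\ge1}\frac{F_l(\lambda/2l)}{2l},\qquad F_l(a)=4(-1)^{l-1}la^2\int\gamma(a,at)e^{-2la(t_+-t)}dt.$$
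For $t$ in the support, the exponential is holomorphic in $a$ and $O(e^{-cl})$ on a fixed complex neighborhood of $I'$. Hence $|(a\partial_a)^jF_l|\le e^{-cl}C^{j+1}j!^s$. Summation gives (P2) for $h_+$, and $h_-$ is treated in the same way.

**Sufficiency.** Let $g\in\mathcal P(I,J)$. Choose a compact interval $I''\subset I$ that contains $I'$ in its interior and has an irrational ratio of endpoints. If $a_1>3a_0$, make that ratio larger than $3$. Write $\Sigma=\Sigma(I'')$ and $\Lambda=\Lambda(I'')$.

Choose three bumps with values in $[0,1]$:

- $\zeta(t)$ is supported in $J$ and equals $1$ near $[t_-,t_+]$.
- $A(y)$ equals $1$ off $\Sigma$ and vanishes near $\Sigma(I')$.
- $B(\lambda)$ equals $1$ off $\Lambda$.

Regard $A$ as a multiplication operator and $B$ as a Fourier multiplier. The operator $AB$ is a Hilbert–Schmidt contraction on $L^2$. If its norm were $1$, the norm would be attained, giving a nonzero function with compact support and compact spectrum. Hence $\|AB\|<1$.

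With the operators acting in $y$, define
$$u(t,y)=\zeta(t)A(y)g(t+iy),\qquad v=(1-AB)^{-1}u,\qquad \Phi=(1-\zeta)g+(1-B)v.$$
For $y\notin\Sigma$, the equation $v-ABv=u$ gives $\Phi=g$. Also $\Phi=g$ for $t\notin\operatorname{supp}\zeta$. By (P2), each slice $\Phi(t,\cdot)$ has spectrum in $\Lambda$. Therefore
$$E=\frac1{2\pi}(\partial_t+i\partial_y)\Phi=\frac1{2\pi}\big[-\zeta'g+(\partial_t+i\partial_y)(v-Bv)\big]$$
is supported in $\operatorname{supp}\zeta\times\Sigma$, and its slices $E(t)$ have spectrum in $\Lambda$.

We claim that
$$\|\partial_t^lD^jE(t)\|\le C^{l+j+1}(l!\,j!)^s.\tag{9}$$
For the term $\zeta'g$, this follows on the Fourier side from (P2) and Cauchy's estimates for $e^{-\lambda|t-t_\pm|}$ in the variables $t$ and $\log\lambda$. For the other terms, $v$ is Gevrey in $t$ with values in $L^2$, and $Bv$ has spectrum in a fixed compact set. Thus $v=u+ABv$ is a compactly supported Gevrey function of $(t,y)$. In turn, $B\hat v$ is a compactly supported Gevrey function of $(t,\lambda)$. This proves (9).

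The function $\Phi$ is smooth and bounded, and it tends to $0$ as $t\to\infty$. So does the function
$$x\mapsto\iint\frac{E(t,y)}{x-t-iy}\,dt\,dy$$
as $\operatorname{Re}x\to\infty$, because $E$ is smooth, bounded, square-integrable and supported in a vertical strip. Both functions have $\bar\partial$-derivative $\pi E$. By Liouville's theorem they coincide. On the real line, this gives
$$g(x)=\int\mathcal C[E(t)](x-t)\,dt.$$

By (9), we can choose $c_0$ so small that $t\mapsto E(t)$ is Gevrey for $\|\cdot\|_{w^2}$. In particular, $E(t)\in X_\infty$. Apply Lemma 7 on $I''$ to the activation $\tanh'$, for which $q=0$ and $j_0=1$. By (F2), $\boldsymbol\phi(t)=i^{-d}K\partial^dE(t)$ is Gevrey in each norm of $\mathcal M$. Lemma 3 then gives $\gamma_1\in\mathcal G(\mathcal V)$ with
$$g^{(d)}(x)=\int\gamma_1(a,b)\tanh'(ax-b)\,da\,db.$$
Take $\gamma=\gamma_1/a$. If $a_1>3a_0$, part 3 of Lemma 7 allows $d=0$.

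**Sharpness.** Suppose $a_1\le3a_0$. Choose $\gamma\in\mathcal G(\mathcal V)$ with $\int\gamma=0$ and $\int\gamma/a\ne0$. The constant terms in (1) cancel, so the necessity argument shows that $g=S[\gamma]$ belongs to $\mathcal P(I,J)$. For every compact interval $I'\subset I$, the first positive pole band is disjoint from the other bands. The integral of $g$ around the corresponding rectangle is $2\pi i\int\gamma/a\ne0$. The derivative of any network over $\mathcal V$ has integral zero around such a rectangle, once it is large enough to cover both supports. Hence $g$ is not such a derivative. ∎

### B.7 Theorem 5

*Proof.* First let $m=1$ and $a>0$. Choose compact intervals $I_i$ with irrational ratios of endpoints, and a common interval $J$ around $b/a$, such that $\mathcal V(I_i,J)\subset\mathcal V_i$.

Part 1 of Lemma 11, with $k$ large, gives a nonzero $Z\in\mathcal Z$ such that $Z$ and $\hat Z$ vanish on any prescribed bounded interval. Let $\phi$ be a bump close to $\delta_0$. Then $E=\phi\star Z$ is nonzero. The symbol of $Z$ grows polynomially, and all $\Sigma(I_i)$ and $\Lambda(I_i)$ have bounded complements. So $E$ belongs to the space $X_\infty$ of every $I_i$. By Lemma 7, there is a common $d$ with $\partial^dE=L\boldsymbol\phi^{(i)}$, where $\boldsymbol\phi^{(i)}$ is supported in $\log I_i$.

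The function $f_0=\mathcal C[\partial^dE]$ is holomorphic on the connected set $\mathbb C\setminus i\Sigma(I_1)$. Its jump across the imaginary axis is $2\pi\partial^dE\ne0$, so it is not identically zero on $\mathbb R$. It tends to $0$ at infinity. For a bump $\zeta$ supported in $J$ and close to a point mass, $f=\zeta*f_0$ is therefore nonconstant. Apply Lemma 3 to $\zeta(t)\boldsymbol\phi^{(i)}$ to obtain $S[\gamma_i]=f$ for every $i$. Take real or imaginary parts, whichever leaves $f$ nonconstant.

In general, write the parameters as $(\lambda u,\lambda t)$ with $\lambda>0$ and $u\in\mathbb S^{m-1}$. Take the product of each measure just constructed in $(\lambda,t)$ with one smooth probability density $\varpi(u)$ concentrated near $a/|a|$. The products have smooth compactly supported densities in $\mathcal V_i$. They all represent $\int\varpi(u)f(u\cdot x)\,du$, which is nonconstant when $\varpi$ is sufficiently concentrated.

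Finally, every nonempty open set contains two disjoint open sets meeting a common ray with $a\ne0$. The difference $\gamma_1-\gamma_2$ is then a nonzero ghost. Repeating this in infinitely many disjoint open subsets proves the last assertion. ∎

### B.8 Proposition 8

*Proof.* With $u=a(x-t)$,
$$a^l\partial_a^l(-a^{-1}\partial_t)^j\,\sigma(a(x-t))=u^l\sigma^{(j+l)}(u).$$
At a given point with $a>0$, the operators on the left form a basis of the distributions supported there. A nonzero point-supported ghost therefore gives a nontrivial differential equation for $\sigma$.

Conversely, differentiate a nontrivial equation for $\sigma$ until every term $u^l\sigma^{(n)}$ has $n\ge l$. The identity gives a differential operator $P$ in $(a,t)$, nonzero at every point, that annihilates the neuron. Hence $(P^{\mathsf T}\phi)\,da\,dt$ is a ghost for every test function $\phi$, and it is nonzero for some $\phi$ in any given open set. The extension to all $m$ and infinite-dimensionality follow as in B.7. ∎

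### B.9 Theorem 9

*Proof.* Fix $m$, positive integers $N,l,j$ and a multi-index $\mathbf n\ne0$. Let $\mathcal B$ be the closed parameter ball of radius $N$. Consider the activations $\sigma$ for which $a^{\mathbf n}e^{-lb}$ has distance less than $1/j$, in $C(\mathcal B)$, from
$$\operatorname{span}\{(a,b)\mapsto\sigma(a\cdot x-b):|x|<1\}.$$
This set is open. We show that it is dense.

An arbitrarily small compactly supported perturbation makes $\sigma$ equal to $P(u)+\epsilon e^{lu}$ on $[-2N,2N]$, with $P$ a polynomial and $\epsilon\ne0$. Differentiating at $x=0$ puts $a^{\mathbf n'}e^{-lb}$ in the closed span whenever $|\mathbf n'|>\deg P$. By the Stone–Weierstrass theorem, these monomials in $a$ span a dense subspace of the continuous functions vanishing at $a=0$. Thus the closed span contains $a^{\mathbf n}e^{-lb}$.

Intersect these countably many open dense sets. For $\sigma$ in the intersection, a measure $\mu$ as in the theorem annihilates every $a^{\mathbf n}e^{-lb}$ with $\mathbf n\ne0$ and $l\ge1$. A second application of the Stone–Weierstrass theorem shows that $\mu$ annihilates every continuous function vanishing on $\{a=0\}$. ∎

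### B.10 Corollary 10

*Proof.* Use the univariate construction of B.7 in the variable $u=a\cdot x/|a|$, which ranges over a compact interval. The common function $f$ is analytic and nonconstant, hence nonconstant on that interval.

The neurons in the supports of $\gamma_1$ and $\gamma_2$ are holomorphic and uniformly bounded on a fixed complex neighborhood of the interval. Their Chebyshev coefficients of degree $l$ are therefore bounded by $Ce^{-cl}$. By Carathéodory's theorem, the first $p-1$ coefficients of $f/\|\gamma_i\|_{L^1}$ are matched by a convex combination of at most $p$ signed neurons from $\operatorname{supp}\gamma_i$. Multiply this combination by $\|\gamma_i\|_{L^1}$ to obtain $f_{i,p}$. The remaining coefficients of $f_{i,p}-f$ have absolute sum at most $Ce^{-cp}$. ∎
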